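# A Short Proof of Posterior Contraction for Regularizing Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the risk and contraction rates of Florens and Simoni (2013) for linear inverse problems with a Gaussian prior. The setting is theirs: the noise is Hilbert space-valued, and the prior covariance is tied to the forward operator by a two-sided link condition and two range conditions, with no commutativity. We obtain the posterior distribution, its spread and the bias of its mean by inserting three test vectors into one identity. Neither the Heinz inequality nor any interpolation theorem is needed, and rough and smooth parameters are treated together. The original proof assumes implicitly that the infimum defining the exponent of the rate is attained. We prove the rates under a weaker condition on the eigenvalues of the prior covariance, and show that they are false without it.

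**Key words:** Bayesian inverse problems, Hilbert scales, posterior contraction, Tikhonov regularization

**JEL code:** C11, C14

## 1 Introduction

Several functional parameters in econometrics, such as an instrumental regression or the slope of a functional regression, solve an equation

$$y^\delta=Kx+U,\tag{1}$$

where $K$ is a smoothing linear operator and the covariance of the error $U$ is proportional to a small number $\delta$. A Gaussian prior on $x$ regularizes this equation. Its frequentist performance is measured by how fast the posterior concentrates around the true value $x_*$ as $\delta\to0$.

The main result of Florens and Simoni (2013), FS hereafter, bounds this speed without a common eigenbasis for the prior and the model.[^1] It is stated for the posterior mean in their Theorem 2 and for the posterior distribution in their Theorem 3, and it rests on the closed form in their Theorem 1(iii). An operator $L$ measures the ill-posedness $a$ of the problem, the smoothness $s$ of the prior and the smoothness $\beta$ of the truth. The rate improves with $\beta$ up to $a+2s$.

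The difficulty is that the posterior mean involves the resolvent of an operator $B^*B$ that need not commute with $L$. Following Natterer (1984), FS diagonalize $B^*B$ and compare its fractional powers with those of $L$. The comparison is Corollary 8.22 of Engl *et al.* (2000), a consequence of the Heinz inequality, and their two proofs invoke it six times. Mathé (2019) handles more general links and smoothness classes by an interpolation theorem for operator concave functions. He distinguishes three ranges of smoothness, and imposes a stronger link in the range that corresponds to $\beta>a+s$. Gugushvili *et al.* (2020) and Dolera *et al.* (2026) obtain rates under link conditions by testing and by Wasserstein arguments, respectively. Both methods are built to reach beyond conjugate models.

The works closest to ours in method are variational. Agapiou *et al.* (2013) study the weak equation for the posterior precision operator. They require $\beta\ge s$ and further norm comparisons, and they lose an arbitrarily small amount in the exponent. For deterministic noise, Egger and Hofmann (2018) cover $s\le\beta\le a+2s$ with interpolation and Young inequalities, while Hofmann and Mathé (2018) cover $\beta<s$ with smooth auxiliary elements.

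**Our contribution.** We derive the three results of FS from the weak equation, identity (5) below. One test vector identifies the posterior. A second bounds the variance and the posterior spread. A third, a truncated expansion of the truth, bounds the bias for all $0\le\beta\le a+2s$ at once. The estimates use only the Cauchy–Schwarz inequality and the eigenbasis of $L$. No spectral decomposition or fractional power of $B^*B$ is formed, so there is nothing for the Heinz inequality to compare.

The individual devices are known. The weak equation is that of Agapiou *et al.* (2013). Bounding an error by pairing it with the solution of an auxiliary equation is the Aubin–Nitsche argument from finite elements, see Nitsche (1968). Replacing the truth by a smooth approximation appears in Hofmann and Mathé (2018) and, with spectral projections, in Hohage and Weidling (2017). Moving powers of $L$ across the penalty term appears in Egger and Hofmann (2018). Agapiou and Mathé (2018) note that the posterior spread dominates the variance of the posterior mean. What we add is a combination of these devices that yields the whole result in one short computation.

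One correction to the statement is needed. The rate of FS contains an exponent $\gamma$ defined as an infimum, and their proof uses that this infimum is attained (see their display (28)). We use the weaker Condition D of section 3.1, and we prove that their Theorems 2 and 3 both fail when it does not hold. Our proof therefore covers every model for which those theorems are true. Their applications and their empirical Bayes procedure are separate results that we do not revisit.

Section 2 describes the model and section 3 states the results. Section 4 discusses Condition D. The proofs are collected in the Appendix.

[^1]: Numbering and comments refer to the working paper of October 2013. We have not compared it with the journal version of 2016.

## 2 The Model

In (1), $K:\mathcal X\to\mathcal Y$ is a known bounded operator between real, separable, infinite-dimensional Hilbert spaces. The error $U\sim\mathcal N(0,\delta\Sigma)$ is independent of $x$, and $\Sigma$ is an injective trace-class covariance operator on $\mathcal Y$. Neither $K$ nor $\Sigma$ depends on $\delta$.

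### 2.1 Notation

The domain and range of an operator are $\mathcal D(\cdot)$ and $\mathcal R(\cdot)$. Probability and expectation under (1) with $x=x_*$ are $P^{x_*}$ and $\mathbf E_{x_*}$. For random elements $\xi,\zeta$, the operator $Cov(\xi,\zeta)$ is defined by $\langle Cov(\xi,\zeta)g,f\rangle=cov(\langle\xi,f\rangle,\langle\zeta,g\rangle)$.

### 2.2 Prior measure and assumptions

Let $L$ be a densely defined self-adjoint operator in $\mathcal X$ with $L\ge\eta I$ for some $\eta>0$. Fix $s>a>0$ such that $\Omega_0:=L^{-2s}$ is trace-class. Then $\mathcal X$ has an orthonormal basis $\{e_j\}$ with $Le_j=\ell_je_j$ and $\eta\le\ell_j\to\infty$. We write

$$\|w\|_t^2:=\|L^tw\|^2=\sum_j\ell_j^{2t}\langle w,e_j\rangle^2\qquad(t\in\mathbb R),$$

and $\mathcal X_t:=\mathcal D(L^t)$ for $t\ge0$. Given $x_0\in\mathcal X$ and $\alpha>0$, the prior is

$$x\sim\mathcal N\Big(x_0,\frac\delta\alpha\Omega_0\Big).$$

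The following assumptions are those of FS, with their two link constants merged into one.

**Assumption A.1.** $\mathcal R(K)\subset\mathcal D(\Sigma^{-1/2})$.

**Assumption A.2.** *For some $\kappa\ge1$, the operator $T:=\Sigma^{-1/2}K$ satisfies*

$$\kappa^{-1}\|w\|_{-a}\le\|Tw\|\le\kappa\|w\|_{-a},\qquad w\in\mathcal X.\tag{2}$$

**Assumption A.3.** $\mathcal R(KL^{-s})\subset\mathcal D(\Sigma^{-1})$.

**Assumption B.** *$x_*-x_0\in\mathcal X_\beta$ for some $\beta\ge0$.*

Under A.1 and A.3, the operators $T$ and $\Sigma^{-1}KL^{-s}$ are closed and everywhere defined, hence bounded. Throughout, $\tilde\beta:=\min(\beta,a+2s)$.

## 3 Main results

Define the bounded operators

$$B:=TL^{-s},\qquad C:=L^{-s}(\alpha I+B^*B)^{-1}L^{-s},\tag{3}$$

$$A:=(\Sigma^{-1}KC)^*=L^{-s}(\alpha I+B^*B)^{-1}(\Sigma^{-1/2}B)^*.\tag{4}$$

The operator $C$ is self-adjoint, positive and trace-class. For $f\in\mathcal X$, the vector $v=Cf$ lies in $\mathcal X_s$ and satisfies $(\alpha I+B^*B)L^sv=L^{-s}f$. Taking the inner product with $L^sw$ gives the identity on which all the proofs rest:

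$$\boxed{\ \langle Tv,Tw\rangle+\alpha\langle L^sv,L^sw\rangle=\langle f,w\rangle\qquad\text{for } v=Cf \text{ and all } w\in\mathcal X_s.\ }\tag{5}$$

**Theorem 1.** *Under A.1 and A.3, a version of the posterior distribution of $x$ is*

$$\mu_\delta^Y=\mathcal N(\hat x_\alpha,\delta C),\qquad\hat x_\alpha:=x_0+A(y^\delta-Kx_0).$$

*Moreover, $\alpha C=\Omega_0-AK\Omega_0$ and $A(\alpha\Sigma+K\Omega_0K^*)=\Omega_0K^*$.*

This is the version used by FS. It is defined for every $y^\delta\in\mathcal Y$, and its mean is continuous in $y^\delta$.

### 3.1 Asymptotic analysis

Let $\alpha=\alpha(\delta)\to0$ as $\delta\to0$. The rate of FS is

$$\varepsilon_\delta:=\alpha^{\frac{\tilde\beta}{2(a+s)}}+\delta^{\frac12}\alpha^{-\frac{a+\gamma(a+s)}{2(a+s)}},\qquad\gamma:=\inf\big\{\tilde\gamma\in(0,1]:tr(L^{-2\tilde\gamma(a+s)})<\infty\big\}.$$

It is easier to read in terms of a cut-off level $N$ and a dimension $p$:

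$$N:=\alpha^{-\frac1{2(a+s)}},\qquad p:=2\gamma(a+s)\in[0,2s],\qquad\varepsilon_\delta=N^{-\tilde\beta}+\big(\delta N^{2a+p}\big)^{1/2}.$$

Let $d(t):=\#\{j:t/2<\ell_j\le t\}$.

**Condition D.** *There is a constant $c_D$ such that $d(t)\le c_Dt^p$ for all $t>0$.*

Since $d(t)\le t^p\,tr(L^{-p})$, Condition D holds whenever the infimum defining $\gamma$ is attained.

**Theorem 2.** *Let A.1–A.3 and B hold.*

*(i) For all $\alpha,\delta>0$,*

$$\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2\le\mathbf E_{x_*}\!\int\|x-x_*\|^2\,d\mu^Y_\delta(x)\le9\kappa^4\alpha^{\frac{\tilde\beta}{a+s}}\|x_*-x_0\|_{\tilde\beta}^2+\sum_j\frac{2\kappa^2\delta}{\ell_j^{-2a}+\alpha\ell_j^{2s}}.\tag{6}$$

*(ii) If Condition D also holds, the right side of (6) is $\mathcal O(\varepsilon_\delta^2)$ uniformly over $\|x_*-x_0\|_\beta^2\le\Gamma$, for each $\Gamma<\infty$. In particular,*

$$\sup_{\|x_*-x_0\|_\beta^2\le\Gamma}\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2=\mathcal O\Big(\alpha^{\frac{\tilde\beta}{a+s}}+\delta\alpha^{-\frac{a+\gamma(a+s)}{a+s}}\Big).$$

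Because (6) controls the whole posterior, contraction needs no further estimate.

**Theorem 3.** *Let A.1–A.3, B and Condition D hold. For every $M_\delta\to\infty$,*

$$\mu_\delta^Y\{x\in\mathcal X:\|x-x_*\|>M_\delta\varepsilon_\delta\}\to0$$

*in $P^{x_*}$-probability as $\delta\to0$.*

**Remark 3.1.** As in FS, normality of $U$ serves only to identify $\mathcal N(\hat x_\alpha,\delta C)$ as the posterior. Theorems 2 and 3 hold for this random measure whenever $U$ has mean zero and covariance $\delta\Sigma$. $\square$

## 4 Geometric and non-geometric spectra

Suppose that $\ell_j\asymp j$, which is the geometric case in the terminology of FS. Then $p=1$ and $tr(L^{-1})=\infty$, so the infimum defining $\gamma$ is not attained. Condition D nevertheless holds. Under A.1–A.3 and B with $0<\beta\le a+2s$, the choice $\alpha\asymp\delta^{(a+s)/(\beta+a+1/2)}$ therefore gives the familiar rate

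$$\varepsilon_\delta\asymp\delta^{\frac\beta{2\beta+2a+1}},$$

with no common eigenbasis. For general spectra, Condition D is exactly what the rate $\varepsilon_\delta$ requires.

**Proposition 1.** *Let A.1–A.3 and B hold, and suppose that Condition D fails. Take the balancing value $\alpha=\delta^{(a+s)/(\tilde\beta+a+\gamma(a+s))}$. Then there are $M_\delta\to\infty$ and a sequence $\delta_k\to0$ along which*

$$\varepsilon_\delta^{-2}\,\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2\to\infty\qquad\text{and}\qquad\sup_{y^\delta\in\mathcal Y}\mu_\delta^Y\{\|x-x_*\|\le M_\delta\varepsilon_\delta\}\to0.$$

**Example 1.** Assumptions A.1–A.3 do not imply Condition D. Take $\mathcal X=\mathcal Y$, $\ell_j=j/\log(j+1)$, $K=\Sigma=L^{-2}$, $a=1$ and $s=2$. Then $T=L^{-1}$ and $\Sigma^{-1}KL^{-s}=L^{-2}$, so A.1–A.3 hold, and $p=1$. Every $j\in(J/2,J]$ satisfies $\ell_J/2<\ell_j\le\ell_J$. Hence $d(\ell_J)/\ell_J\ge\frac12\log(J+1)\to\infty$. $\square$

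## 5 Conclusion

The rates of FS can be proved without comparing fractional powers of non-commuting operators. It suffices to apply the link condition, in the form in which it is assumed, inside the weak equation (5). Under A.1–A.3 and B this gives the explicit bound (6). That bound gives the rates of FS under Condition D, which cannot be weakened.

## Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Since $A^*=\Sigma^{-1}KC$ and $K^*=T^*\Sigma^{1/2}$, we have $\Sigma A^*=KC$ and $K^*A^*=T^*TC$. Therefore

$$A\Sigma=CK^*,\qquad AK=CT^*T,\qquad A\Sigma A^*=CT^*TC.\tag{7}$$

**Take $w=\Omega_0g$ in (5).** This gives $\langle f,AK\Omega_0g+\alpha Cg\rangle=\langle f,\Omega_0g\rangle$ for all $f,g\in\mathcal X$, that is, $(I-AK)\Omega_0=\alpha C$. Multiplying on the right by $K^*$ and using (7) gives the other identity of the theorem.

The centered residual $r:=x-\hat x_\alpha=(I-AK)(x-x_0)-AU$ thus satisfies

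$$Cov(r,x)=\delta C,\qquad Cov(r,y^\delta)=\delta CK^*-\delta A\Sigma=0.$$

As $(r,y^\delta)$ is jointly Gaussian, $r$ is independent of $y^\delta$, and $Cov(r,r)=Cov(r,x)=\delta C$. So, given $y^\delta$, the law of $x=\hat x_\alpha+r$ is $\mathcal N(\hat x_\alpha,\delta C)$. $\square$

### A.2 Proof of Theorem 2

*(i)* Let $u:=x_*-x_0$ and $b:=u-CT^*Tu$. By (7), $\hat x_\alpha-x_*=AU-b$ and

$$\mathbf E_{x_*}\!\int\|x-x_*\|^2d\mu_\delta^Y(x)=\underbrace{\|b\|^2+\delta\sum_j\|TCe_j\|^2}_{\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2}+\delta\sum_j\langle Ce_j,e_j\rangle.\tag{8}$$

Put $q_j:=\ell_j^{-2a}+\alpha\ell_j^{2s}$. A power of a positive number is at most the sum of a lower and a higher power, so

$$q_j=N^{-2a}\big[(\ell_j/N)^{-2a}+(\ell_j/N)^{2s}\big]\ge N^{-2a}(\ell_j/N)^\theta,\qquad0\le\theta\le2s.\tag{9}$$

Let $\|f\|=1$ and $v=Cf$.

*Variance and spread.* **Take $w=v$ in (5).** By (2),

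$$\kappa^{-2}\sum_iq_i\langle v,e_i\rangle^2\le\|Tv\|^2+\alpha\|v\|_s^2=\langle f,v\rangle.\tag{10}$$

For $f=e_j$, keeping only the term $i=j$ on the left shows that $\langle v,e_j\rangle\le\kappa^2/q_j$. Hence

$$\|TCe_j\|^2\le\langle Ce_j,e_j\rangle\le\kappa^2/q_j.\tag{11}$$

For any unit vector $f$, (10) and (9) with $\theta=0$ give $\kappa^{-2}N^{-2a}\|v\|^2\le\|v\|$. Hence

$$\|Tv\|^2\le\|v\|\le\kappa^2N^{2a}.\tag{12}$$

*Bias.* **Take $w=\sum_{\ell_j\le N}\langle u,e_j\rangle e_j$ in (5)**, and let $z:=u-w$. Then

$$\langle b,f\rangle=\langle u,f\rangle-\langle Tu,Tv\rangle=\langle z,f\rangle-\langle Tz,Tv\rangle+\alpha\langle L^{a+2s}w,L^{-a}v\rangle.$$

By the Cauchy–Schwarz inequality, (2) and (12),

$$|\langle b,f\rangle|\le\|z\|+\kappa^2N^a\|z\|_{-a}+\kappa^2N^{-a-2s}\|w\|_{a+2s},$$

where we used $\alpha N^a=N^{-a-2s}$. Now $z$ involves only eigenvalues $\ell_j>N$, $w$ involves only eigenvalues $\ell_j\le N$, and $0\le\tilde\beta\le a+2s$. Comparing coefficients, each of

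$$\|z\|,\qquad N^a\|z\|_{-a},\qquad N^{-a-2s}\|w\|_{a+2s}$$

is at most $N^{-\tilde\beta}\|u\|_{\tilde\beta}$. Thus $\|b\|\le3\kappa^2N^{-\tilde\beta}\|u\|_{\tilde\beta}$. Inserting this and (11) in (8) proves (6).

*(ii)* Since $\|u\|_{\tilde\beta}\le\eta^{\tilde\beta-\beta}\|u\|_\beta$, it remains to show that $\sum_jq_j^{-1}=\mathcal O(N^{2a+p})$. If $tr(L^{-p})<\infty$, which is the case covered by the proof of FS, this is (9) with $\theta=p$.

Otherwise $p<2s$, because $L^{-2s}$ is trace-class. Grouping the eigenvalues in the intervals $(2^{k-1}N,2^kN]$, $k\in\mathbb Z$, and using Condition D gives

$$\sum_jq_j^{-1}\le c_DN^{2a+p}\Big(\sum_{k\le0}2^{(p+2a)k}+4^s\sum_{k\ge1}2^{(p-2s)k}\Big).$$

Both geometric series converge. $\square$

### A.3 Proof of Theorem 3

By Markov's inequality and Theorem 2(ii), $\mathbf E_{x_*}\mu_\delta^Y\{\|x-x_*\|>M_\delta\varepsilon_\delta\}=\mathcal O(M_\delta^{-2})\to0$. $\square$

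## B Proofs for Section 4

### B.1 Proof of Proposition 1

Let $\ell_j\le N$, so that $\alpha\ell_j^{a+2s}\le\ell_j^{-a}$. Taking $f=w=e_j$ in (5) and using (2),

$$1=\langle TCe_j,Te_j\rangle+\alpha\ell_j^{a+2s}\langle L^{-a}Ce_j,e_j\rangle\le2\kappa\ell_j^{-a}\|TCe_j\|.$$

For the chosen $\alpha$ we have $N=\delta^{-1/(2\tilde\beta+2a+p)}$ and $\varepsilon_\delta^2=4\delta N^{2a+p}$. Summing over $N/2<\ell_j\le N$ and using (11),

$$\delta\,tr(C)\ge\delta\sum_j\|TCe_j\|^2\ge R_\delta\,\varepsilon_\delta^2,\qquad R_\delta:=\frac{d(N)}{4^{a+2}\kappa^2N^p}.\tag{13}$$

The ratio $d(t)/t^p$ is bounded on bounded intervals, and $N$ takes every large value as $\delta\to0$. Since Condition D fails, $R_{\delta_k}\to\infty$ along some sequence $\delta_k\to0$. The first claim now follows from (8) and (13).

For the second claim, let $Z$ be a Gaussian element of $\mathcal X$ with any mean, whose covariance $S$ has eigenvalues $\sigma_i$. Integrating coordinate by coordinate in an eigenbasis of $S$ gives, for $\rho>0$,

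$$P(\|Z\|\le\rho)\le e^{1/2}\,\mathbf Ee^{-\|Z\|^2/(2\rho^2)}\le e^{1/2}\prod_i\Big(1+\frac{\sigma_i}{\rho^2}\Big)^{-1/2}\le e^{1/2}\Big(1+\frac{tr(S)}{\rho^2}\Big)^{-1/2}.$$

Set $M_{\delta_k}=R_{\delta_k}^{1/4}$, and $M_\delta=1/\delta$ for the other values of $\delta$. Apply the last display under the posterior, with $Z=x-x_*$, $S=\delta C$ and $\rho=M_\delta\varepsilon_\delta$. By (13), at $\delta=\delta_k$ the posterior mass of the ball is at most $e^{1/2}(1+R_{\delta_k}^{1/2})^{-1/2}$ for every $y^\delta$, and this bound tends to zero. $\square$
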